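\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\hy}{\hat y}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\bs}{\mathsf b}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{Tr}
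\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Stochastic Modified Equations at a Fixed Learning Rate:\\
Stochastic Gradient Algorithms at the Edge of Mean-Square Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive and justify a stochastic modified equation (SME) for minibatch stochastic gradient descent (SGD) with fixed learning rate and fixed batch size. The objective is a small perturbation of one that has a manifold of interpolating minimizers. Under irreducibility and self-stabilization conditions, we prove that the iterates converge weakly to a diffusion on the set of mean-square stable minimizers, with a drift that blows up at the edge of this set. The approximation holds up to and on the edge, although the minimizers just beyond it are still almost surely stable. When the deterministic forcing dominates the noise, the limit is a gradient flow with oblique reflection, which is a minibatch counterpart of the central flow. We also determine, up to subpolynomial factors, the noise level below which the edge stops confining the iterates. The results extend to momentum SGD and to the stochastic Nesterov method, and we illustrate them on least squares and on a solvable model.
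\end{abstract}

\section{Introduction}

Consider the minimization of $f=\E f_\gamma$ over $\R^d$ by stochastic gradient descent,
\begin{equation}\label{eq:sgd}
x_{k+1}=x_k-\eta\nabla f_{\gamma_k}(x_k),
\end{equation}
where $\gamma_0,\gamma_1,\dots$ are independent copies of $\gamma$. Li, Tai and E \cite{LTE} proved that, as $\eta\to0$, the first $O(1/\eta)$ iterates are weakly approximated by a stochastic differential equation, the stochastic modified equation. It has become the standard continuous-time model of SGD.

Learning rates used in practice are not small in this sense. The curvature along the trajectory is observed to rise until it meets a stability threshold set by the learning rate and the batch size \cite{Cohen21,AB}, and the limit $\eta\to0$ removes that threshold. The difficulty appears already in \cite[Sec.~5.1]{LTE}: SGD on a quadratic with a random Hessian diverges in mean square at a finite $\eta$, which the approximation theorems there do not reach. For full-batch gradient descent, Cohen et al.\ \cite{Cohen25} proposed a continuous-time model at the threshold, the central flow. They list its stochastic analogue as an open question.

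We answer this question near a manifold of interpolating minimizers. Let
\begin{equation}\label{eq:obj}
f_\gamma=g_\gamma+\sigma n_\gamma+\eps h_\gamma ,
\end{equation}
where every $\nabla g_\gamma$ vanishes on a manifold $M$. The term $n_\gamma$ is centered, as for label noise, and $h_\gamma$ is a slow forcing such as weight decay. We let $\sigma,\eps\to0$ while $\eta$ and the law of $g_\gamma$ stay fixed. Thus the minibatch fluctuations of the Hessian are of order one. Let $K\subset M$ be the set of minimizers at which linearized SGD is stable, or marginally stable, in mean square. Under the assumptions of Sec.~\ref{sec:frame} we prove the following over $O(1/\eps)$ steps.
\begin{enumerate}
\item If $\sigma^2/\eps\to\tau\in(0,\infty)$, SGD converges weakly to a diffusion in $K$, given in \eqref{eq:smesgd}. Its drift is singular at the edge of $K$, and it may hit the edge.
\item If $\sigma^2/\eps\to0$ and $\sigma^2=\eps^{1+o(1)}$, SGD converges to the gradient flow of $\E h_\gamma$ on $M$, reflected at the edge of $K$. The direction of reflection is in general not the normal one.
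\item If $\sigma^2\le\eps^{1+c}$ for some $c>0$, the edge has no effect, and SGD follows the unconstrained flow through it.
\end{enumerate}
These results also say when the mean-square criterion for the selection of minima, proposed in \cite{WME} from a linear analysis, governs the nonlinear algorithm.

Sec.~\ref{sec:related} reviews earlier work. Sec.~\ref{sec:sme} motivates the equation and states the assumptions. Sec.~\ref{sec:thms} proves the approximation theorems for a general iteration and specializes them to SGD and its momentum variants. Sec.~\ref{sec:app} gives applications, and Sec.~\ref{sec:concl} concludes. Auxiliary results are proved in the appendices.

\subsection{Notation}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for Euclidean or Frobenius norms and inner products, and $t_+=\max(t,0)$. A symmetric matrix $Q$ is identified with the form $Q(y)=y^TQy$. For a map $F$ and a matrix $Y$, we set $D^2F[Y]=\sum_{i,j}Y_{ij}\partial_i\partial_jF$ and $\nabla^3g[Y]=D^2(\nabla g)[Y]$. The symbol $\E_k$ denotes expectation given $\gamma_0,\dots,\gamma_{k-1}$, and $\Delta$ the increment from step $k$ to step $k+1$. Positive constants $c,C$ may change from line to line and never depend on $\eps$ or $\sigma$.

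\section{Related work}\label{sec:related}

The weak approximation of \cite{LTE} was extended to all times for strongly convex objectives, see \cite{LW}. Near a manifold of minimizers, noise produces a slow drift that was identified in \cite{Blanc}. Li, Wang and Arora \cite{LWA} obtained the limiting diffusion as $\eta\to0$ from a theorem of Katzenberger \cite{Katz}. Damian, Ma and Lee \cite{DML} and Cowsik, Can and Glorioso \cite{CCG} allow a finite learning rate, with small noise and with the curvature bounded away from the threshold. In these works the motion normal to the manifold is a small perturbation of a deterministic contraction. Here it is a product of random matrices, and it is critical in mean square at the edge.

The cubic self-stabilization mechanism at the threshold is due to Damian, Nichani and Lee \cite{DNL}. The central flow \cite{Cohen25} describes its time average through a covariance matrix that acts as a Lagrange multiplier, an idea that we use below. Berthier \cite{Ber} derived the central flow formally for objectives $g+\eps h$, and \eqref{eq:obj} is a stochastic version of his scaling. For SGD, Liao, Kolomvaki and Kyrillidis \cite{LKK} couple the iterates to a reduced system on the time scale of one self-stabilization cycle. They compute a sharpness gap under an additional decorrelation hypothesis. Stability thresholds for minibatch training are studied in \cite{AB,AAWPB}. We know of no earlier limit theorem for the slow motion of SGD with a fixed batch size that remains valid at its stability threshold.

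Mean-square linear stability of SGD is analyzed in \cite{WME,MY,MM}. Almost sure stability is a weaker property, governed by a Lyapunov exponent \cite{CE}. The difference between the two is tied to heavy tails \cite{Kesten,GSZ} and to large spikes \cite{GH}.

Our proofs use perturbed test functions \cite{Kushner}, averaging by occupation measures \cite{Kurtz92}, Perron--Frobenius theory for positive maps \cite{EH}, and the straightening of an oblique reflection \cite{AO}. The main additional step is the confinement estimate of Sec.~\ref{sec:conf}.

\section{Stochastic modified equations at a fixed learning rate}\label{sec:sme}

\subsection{Heuristic motivations}

Write $x=\theta+y$ with $\theta\in M$ and $y$ normal to $M$. Let $g=\E g_\gamma$ and $H_\gamma=\nabla^2g_\gamma(\theta)$. To leading order, one step multiplies $y$ by $I-\eta H_\gamma$ and adds noise of size $\sigma$. It also moves $\theta$, on average, by the tangential part of $-\frac\eta2\nabla^3g[yy^T]$. If the linear recursion is mean-square stable, $y$ has a stationary covariance $\sigma^2G(\theta)$. We then expect a drift proportional to $-\nabla^3g[G]$, which diverges at the edge of $K$.

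This reasoning does not show that the edge is a barrier. There the product of the matrices $I-\eta H_{\gamma_k}$ still contracts almost surely, so $|y|$ is typically of order $\sigma$. The divergence of $G$ comes from rare bursts. Kesten's theory \cite{Kesten} suggests that $\PP(|y|>r)\approx(\sigma/r)^2$ at the edge. Over $\sigma^{-2}$ steps this allows bursts of order one, which would invalidate the expansion.

The same tail suggests why a continuous limit can exist. Each dyadic scale between $\sigma$ and $1$ contributes equally to $\E|y|^2$, and there are about $\log(1/\sigma)$ scales. The total push $\sum_k|y_k|^2$ needed to keep $\theta$ in $K$ is bounded. The share left for the largest scales should therefore vanish logarithmically. Thm.~\ref{thm:conf} makes this precise without using tail asymptotics.

\subsection{The mathematical framework}\label{sec:frame}

To treat several algorithms together, consider the iteration in $\R^n$
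\begin{equation}\label{eq:gen}
x_{k+1}=\Phi_{\gamma_k}(x_k)+\sigma\xi_{\gamma_k}(x_k)+\eps b_{\gamma_k}(x_k).
\end{equation}
The initial point $x_0$ is deterministic and may depend on $\eps$.

\begin{assumption}\label{as:1}\leavevmode
\begin{enumerate}[(i)]
\item The maps $\Phi_\gamma,\xi_\gamma,b_\gamma$ are measurable in $\gamma$ and smooth in $x$. They and each of their derivatives are locally bounded, uniformly in $\gamma$. Moreover $\E\xi_\gamma\equiv0$.
\item There is a smooth embedded submanifold $M$ with $\Phi_\gamma(\theta)=\theta$ for all $\theta\in M$.
\item The normal spaces of $M$ have a smooth orthogonal splitting $\cN_\theta=\cN^1_\theta\oplus\cN^2_\theta$. The matrix $D\Phi_\gamma(\theta)$ maps $\cN_\theta^1$ into itself, and acts on $\cN^2_\theta$ as multiplication by a constant $\beta\in[0,1)$.
\end{enumerate}
\end{assumption}

For SGD we have $\cN^2=\{0\}$. For momentum methods, $\cN^2$ holds the tangential velocity.

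Let $\pi$ be the nearest-point projection onto $M$, and let $P,P^\perp,\Pi$ be the orthogonal projections onto $T_\theta M,\cN_\theta,\cN^2_\theta$. For $\theta\in M$ and symmetric $Y$, define
\begin{gather*}
B_\gamma=D\Phi_\gamma P^\perp,\qquad \cB(Y)=\E[B_\gamma YB_\gamma^T],\qquad \cC(Y)=\tfrac12P\,\E D^2\Phi_\gamma[Y],\\
b=\E b_\gamma,\qquad A=\E[\xi_\gamma\xi_\gamma^T],\qquad A^\perp=P^\perp AP^\perp .
\end{gather*}
We usually omit the argument $\theta$. Let $\rho(\theta)$ be the spectral radius of $\cB$. The \emph{stable set} and its \emph{edge} are
\[
K=\{\theta\in M:\rho(\theta)\le1\},\qquad \cE=\{\theta\in M:\rho(\theta)=1\}.
\]
On $K\setminus\cE$ we put $G=(I-\cB)^{-1}A^\perp$.

Under condition (i) below, Lem.~\ref{lem:PF} shows that near $\cE$ the number $\rho$ is a smooth simple eigenvalue of $\cB$. Let $Z\succeq0$ be its eigenmatrix of trace one, and set
\[
V=\cC(Z).
\]
Thus $Z$ is the covariance of the critical fluctuations, and $V$ is the direction in which they push $\theta$.

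\begin{assumption}\label{as:2}
The set $K$ is compact, and at every $\theta\in\cE$:
\begin{enumerate}[(i)]
\item no proper nonzero subspace of $\cN^1_\theta$ is almost surely invariant under $B_\gamma$, and the spectral radius of $B_\gamma$ is not almost surely equal to $1$;
\item the component of $\xi_\gamma(\theta)$ in $\cN^1_\theta$ is not almost surely zero;
\item $D\rho[V]<0$.
\end{enumerate}
\end{assumption}

Condition (iii) expresses self-stabilization: the critical fluctuations push into $K$. We do not assume ellipticity or a density for the noise.

Except in Prop.~\ref{prop:sharp}, we let $\eps\to0$ and $\sigma=\sigma_\eps>0$ with
\begin{equation}\label{eq:scale}
\sigma^2/\eps\to\tau\in[0,\infty),\qquad \log\sigma^2/\log\eps\to1 .
\end{equation}
The second condition is automatic if $\tau>0$. The modified equation is
\begin{equation}\label{eq:sme}
dX_t=\Big(Pb+\frac\tau2D^2\pi[A]+\tau\,\cC(G)\Big)(X_t)\,dt+\sqrt\tau\,(PA^{1/2})(X_t)\,dW_t+V(X_t)\,d\ell_t ,
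\end{equation}
where $W$ is a standard Wiener process.

\begin{definition}\label{def:sol}
A solution of \eqref{eq:sme} is a pair of continuous adapted processes $(X,\ell)$ that satisfies it, where $X_t\in K$, $\ell_0=0$, and $\ell$ is nondecreasing and increases only when $X_t\in\cE$. If $\tau>0$, we require that almost surely $X_t\notin\cE$ for almost every $t$, and that $|G(X_t)|$ is locally integrable in $t$. If $\tau=0$, the terms containing $\tau$ are absent.
\end{definition}

\section{The approximation theorems}\label{sec:thms}

We first show that the iterates stay near $K$. We then identify their limit from a balance equation for the normal covariance. Assumptions~\ref{as:1} and~\ref{as:2} are in force in Secs.~\ref{sec:conf} and~\ref{sec:limit}.

Fix $T>0$ and let $N=\lfloor T/\eps\rfloor$. Near $K$ we use the coordinates
\[
\theta_k=\pi(x_k),\qquad y_k=x_k-\theta_k,\qquad \hy_k=(y_k,\sigma)\in\R^{n+1}.
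\]
The linearized step is $\hy\mapsto\hat B_\gamma\hy:=(B_\gamma y+\sigma P^\perp\xi_\gamma(\theta),\,\sigma)$. Its generators with and without additive noise are
\[
\cL\varphi=\E\varphi(\theta,\hat B_\gamma\hy)-\varphi(\theta,\hy),\qquad
\cL_0\varphi=\E\varphi(\theta,B_\gamma y)-\varphi(\theta,y).
\]
In one-step estimates we drop the index $k$.

\subsection{Confinement to the mean-square stable set}\label{sec:conf}

Define
\begin{equation}\label{eq:a}
a=\frac{(\log(\eps/\sigma^2))_++3\log\log(1/\sigma)}{\log(1/\sigma)},\qquad
\chi=\Big(\frac{\sigma}{|\hy|}\Big)^a\in(0,1].
\end{equation}
By \eqref{eq:scale}, $a\to0$. For small $\eps$ we have
\begin{equation}\label{eq:small}
\sigma^2\le C\eps,\qquad \eps\le\sigma^{7/4},\qquad \frac1{\log(1/\sigma)}\le a\le\frac12,\qquad \sigma^a\le a^3\min(1,\sigma^2/\eps).
\end{equation}
The weight $\chi$ is close to one when $|y|$ is of order $\sigma$, and close to zero when $|y|$ is of order one. Between neighboring dyadic scales it changes only by a factor $1+O(a)$.

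\begin{theorem}\label{thm:conf}
Let $d_0=\dist(x_0,K)$. There is $C$ such that, for all small $\eps$ and all $r\in(0,1]$,
\[
\PP\Big(\max_{k\le N}\dist(x_k,K)>r\Big)\le\frac{C(a+d_0^2)}{r^2}.
\]
\end{theorem}

The proof uses the one-step estimates of Lem.~\ref{lem:step} and the functions $s,\psi,U,\tilde Q,Q^*,\Psi$ of Lem.~\ref{lem:test}. Near the edge, $s$ is a positive multiple of $\rho-1$, and $\dist(x,K)$ is comparable to $|y|+s_+$.

\begin{proof}
It suffices to treat $d_0\le r\le r_0$, for a small constant $r_0$. Let $S$ be the first $k$ with $\dist(x_k,K)>r$. We take $r_0$ so small that $x_S$ lies in the neighborhood where the two lemmas apply, and $|\hy_k|\le1$ for $k\le S$. All sums below run over $k<\min(S,N)$.

\emph{Step 1: the total push is bounded.} Lem.~\ref{lem:test}(a) with $u=s$ gives a bounded function $U=s(\theta)+R_\theta(y)$ such that $\E_k\Delta U\le-|y|^2+C\eps$. Summing,
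\begin{equation}\label{eq:push}
\E\sum|\hy_k|^2\le C .
\end{equation}

\emph{Step 2: little time is spent beyond the edge.} Let $\delta=C_1a$, with $C_1\ge1$ to be chosen, and let $\psi_\delta=\min\{1,(2s/\delta-1)_+\}$. This function is $C/\delta$-Lipschitz, vanishes for $s\le\delta/2$, and equals one for $s\ge\delta$. Note that $|\Delta\theta|\le C|\hy|$ and $\chi_{k+1}|\hy_{k+1}|^2\le C\chi_k|\hy_k|^2$. By \eqref{eq:chistep} and Lem.~\ref{lem:test}(b),
\[
\E_k\Delta(\psi_\delta\chi\tilde Q)\ge\psi_\delta\chi\,(c\delta-Ca)|\hy|^2-C\delta^{-1}\chi|\hy|^{11/4}.
\]
Fix $C_1$ so that $c\delta-Ca\ge a$. Since $\chi|\hy|^2\ge\sigma^2$ and $\chi|\hy|^{3/4}\le\sigma^a$, the right side is at least
\[
a\sigma^2\one_{\{s>\delta\}}-Ca^{-1}\sigma^a|\hy|^2 .
\]
Also $|\psi_\delta\chi\tilde Q|\le C\sigma^a$. Summing, and using \eqref{eq:push} and \eqref{eq:small}, we obtain
\begin{equation}\label{eq:time}
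\eps\,\E\sum\one_{\{s(\theta_k)>\delta\}}\le C\,\frac{\eps}{\sigma^2}\,\frac{\sigma^a}{a^2}\le Ca .
\end{equation}

\emph{Step 3: a Lyapunov function.} For a small constant $c_1>0$, set
\[
F=(U-2\delta)_+^2+c_1\big[(1-\chi)Q^*-\Psi\big].
\]
We estimate the increments of its three terms.

For the first, $|U-s|+|\Delta U|\le C(\sigma+|y|^2)$, and $\sigma=o(\delta)$. Hence this term vanishes at both steps $k$ and $k+1$ unless $s>\delta$ or $|y|^2\ge c\delta$. In the latter case $\eps\le|y|^4$, by \eqref{eq:small}. Using $(t+t')_+^2\le t_+^2+2t_+t'+t'^2$, we get
\begin{align}
\E_k\Delta(U-2\delta)_+^2&\le-2(U-2\delta)_+|y|^2+C\eps\one_{\{s>\delta\}}+C|y|^4\notag\\
&\le-2s_+|y|^2+Ca|y|^2+C\eps\one_{\{s>\delta\}}+C|y|^4.\label{eq:F1}
\end{align}

For the second, subtracting \eqref{eq:chistep} from \eqref{eq:qstep} gives
\[
\E_k\Delta[(1-\chi)Q^*]=(1-\chi)\big(\cL_0Q^*+O(\sigma|\hy|)\big)+O(|\hy|^{11/4}+a|\hy|^2).
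\]
We have $1-\chi\le a\log(|\hy|/\sigma)\le a|\hy|/\sigma$, so the additive noise contributes only $O(a|\hy|^2)$. Moreover $\chi|\hy|^{1/2}\le\sigma^a\le a$, so $(1-\chi)|y|^2\ge|y|^{5/2}-a|\hy|^2$. By Lem.~\ref{lem:test}(c),
\begin{equation}\label{eq:F2}
\E_k\Delta[(1-\chi)Q^*]\le Cs_+|y|^2-(1-\psi)|y|^{5/2}+C|\hy|^{11/4}+Ca|\hy|^2 .
\end{equation}

For the third, $\Psi$ is $C^1$ and homogeneous of degree $5/2$ in $y$. Both $|y_{k+1}-B_{\gamma_k}y_k|$ and $|\Delta\theta|$ are $O(\sigma+|y|^2)$. Hence $\E_k\Delta\Psi=\cL_0\Psi+O(\sigma|\hy|^{3/2}+|\hy|^{7/2})$. Since $\sigma|\hy|^{3/2}\le\sigma^{1/2}|\hy|^2\le a|\hy|^2$, Lem.~\ref{lem:test}(d) gives
\begin{equation}\label{eq:F3}
-\E_k\Delta\Psi\le-c\psi|y|^{5/2}+C|\hy|^{11/4}+Ca|\hy|^2 .
\end{equation}

Choose $c_1$ so that the term $-2s_+|y|^2$ in \eqref{eq:F1} absorbs $c_1$ times the first term of \eqref{eq:F2}. Adding the three estimates, and using $\sigma^{3/4}\le a$,
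\[
\E_k\Delta F\le-c|y|^{5/2}+C|y|^{11/4}+Ca|\hy|^2+C\eps\one_{\{s>\delta\}} .
\]
The constants do not depend on $r_0$. For small $r_0$, the sum of the first two terms is nonpositive. By \eqref{eq:push} and \eqref{eq:time},
\[
\E F(x_{\min(S,N)})\le F(x_0)+Ca\le C(d_0^2+a).
\]
Finally, $\chi Q^*\le C\sigma^a\le Ca$, and $Q^*-\Psi\ge c|y|^2$ for small $y$. Also $(U-2\delta)_+^2\ge\frac12s_+^2-C\delta^2-C|y|^4$. Thus $F\ge c\,\dist(x,K)^2-Ca$ near $K$, and Markov's inequality completes the proof.
\end{proof}

\subsection{The general approximation theorem}\label{sec:limit}

\begin{theorem}\label{thm:main}
Let $\theta_0\in K$. Equation \eqref{eq:sme} with $X_0=\theta_0$ has a pathwise unique strong solution, and $\ell\equiv0$ if $\tau>0$.

If \eqref{eq:scale} holds and $x_0\to\theta_0$, then the linear interpolation of the points $(k\eps,x_k)$ converges in law to $X$ in $C([0,T],\R^n)$, for every $T>0$. In particular, for each bounded continuous $\varphi$,
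\[
\max_{k\le N}|\E\varphi(x_k)-\E\varphi(X_{k\eps})|\to0 .
\]
\end{theorem}

\begin{proof}
Choose $r=r_\eps\to0$ with $(a+d_0^2)/r^2\to0$, and define $S$ as above. By Thm.~\ref{thm:conf}, $\PP(S\le N)\to0$. So it suffices to study $\theta_k$, with all sums stopped at $S$.

Before time $S$ we have $|\hy_k|\le r+\sigma\to0$. By \eqref{eq:push} and Doob's inequality, two kinds of processes tend to zero uniformly in probability: sums of terms $O(|\hy_k|^{11/4})$, and martingales with increments $O(\eps+|\hy_k|^2)$. We call both negligible. A martingale with increments $O(\sigma)$ is $C$-tight on the time scale $t=k\eps$, meaning tight with continuous limits, by the usual fourth-moment bound. Define
\[
\hat\Gamma^\eps_t=\sum_{k<\lfloor t/\eps\rfloor}\hy_k\hy_k^T,\qquad
\cM^\eps_t=\sigma\sum_{k<\lfloor t/\eps\rfloor}P(\theta_k)\xi_{\gamma_k}(\theta_k).
\]

\emph{Step 1: tightness.} Fix $\alpha>0$, and apply Lem.~\ref{lem:test}(a) to $u=\alpha\tanh(s/\alpha)$. The resulting function $U$ satisfies $|U|\le\alpha+o(1)$ up to time $S$. For small $\eps$ and $i\le j\le\min(S,N)$, it follows that
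\[
\sum_{i\le k<j}|y_k|^2\le2\alpha+o(1)+C_\alpha\eps(j-i)+\Big|\sum_{i\le k<j}(\Delta U-\E_k\Delta U)\Big|.
\]
By \eqref{eq:theta}, the last martingale is the sum of one with increments $O(\sigma)$ and a negligible one. Since $\alpha$ is arbitrary, $\tr\hat\Gamma^\eps$ is $C$-tight. So is $\hat\Gamma^\eps$, because its increments are positive semidefinite. Again by \eqref{eq:theta},
\begin{equation}\label{eq:disc}
\theta_j=\pi(x_0)+\cM^\eps_{j\eps}+\sum_{k<j}\big(\eps Pb(\theta_k)+\cD_{\theta_k}(\hy_k)\big)+\text{negligible terms},
\end{equation}
where $\cD$ is the quadratic map in \eqref{eq:D}. Hence $(\theta_{\lfloor t/\eps\rfloor},\hat\Gamma_t^\eps,\cM_t^\eps)$ is $C$-tight.

Let $(X,\hat\Gamma,\cM)$ be a subsequential limit. Then $X_t\in K$. By Skorokhod's representation we may assume almost sure uniform convergence. The variations of $\hat\Gamma^\eps$ are then bounded, so integrals of continuous functions of $\theta$ against $d\hat\Gamma^\eps$ also converge.

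\emph{Step 2: the covariance balance.} Apply \eqref{eq:qstep} to the entries of $\hy\hy^T$ and sum over $k$. The increments telescope to $o(1)$. The martingale part and the errors are negligible. Therefore, as matrix-valued measures,
\[
d\hat\Gamma_t=\E_\gamma\big[\hat B_\gamma(X_t)\,d\hat\Gamma_t\,\hat B_\gamma(X_t)^T\big],\qquad
\hat\Gamma_t=\begin{pmatrix}\Gamma_t&\mu_t\\ \mu_t^T&\tau t\end{pmatrix},
\]
where $\E_\gamma$ averages over $\gamma$ only. The off-diagonal block reads $d\mu=(\E B_\gamma)\,d\mu$, so $\mu=0$ by Lem.~\ref{lem:PF}. The upper block becomes
\begin{equation}\label{eq:bal}
(I-\cB_{X_t})\,d\Gamma_t=\tau A^\perp(X_t)\,dt .
\end{equation}
On $\{X_t\notin\cE\}$ this says $d\Gamma=\tau G\,dt$. In particular, if $\tau>0$, then $G(X_t)$ is integrable over that set.

On $\{X_t\in\cE\}$, pair \eqref{eq:bal} with the left eigenmatrix $Q$ of Lem.~\ref{lem:PF}. By Assumption~\ref{as:2}(ii), $\langle Q,A^\perp\rangle>0$, so $\tau\one_\cE(X_t)\,dt=0$. Thus $d\Gamma$ takes values there in $\ker(I-\cB)=\R Z$. We conclude that
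\[
d\Gamma_t=\tau G(X_t)\,dt+Z(X_t)\,d\ell_t,\qquad \ell_t=\int_0^t\one_\cE(X)\,d\tr\Gamma .
\]

\emph{Step 3: the equation.} The predictable bracket of $\cM^\eps$ is $\sigma^2\sum(PAP)(\theta_k)$, and its fourth moments are bounded. Hence $\cM$ is a continuous martingale for the filtration generated by $(X,\hat\Gamma,\cM)$, with bracket $\tau\int(PAP)(X)\,dt$. On an extension of the probability space, $d\cM=\sqrt\tau PA^{1/2}dW$. Passing to the limit in \eqref{eq:disc}, with \eqref{eq:D} and $\mu=0$, shows that $(X,\ell)$ solves \eqref{eq:sme}.

Prop.~\ref{prop:uniq} gives pathwise uniqueness, and $\ell\equiv0$ for $\tau>0$. By the Yamada--Watanabe theorem, in the general form of \cite{Kurtz14}, weak existence and pathwise uniqueness imply strong existence and uniqueness in law. So all subsequential limits have the same law.
\end{proof}

The second condition in \eqref{eq:scale} cannot be relaxed by any power of $\eps$.

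\begin{proposition}\label{prop:sharp}
Suppose that $0\le\sigma^2\le\eps^{1+c}$ for a fixed $c>0$, and that $x_0\to\theta_0\in K$. There is an open neighborhood $O'$ of $K$ in $M$ with the following property. If the solution of $\dot Y=Pb(Y)$, $Y_0=\theta_0$, stays in $O'$ on $[0,T]$, then $\max_{k\le N}|x_k-Y_{k\eps}|\to0$ in probability.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\subsection{SME for stochastic gradient descent}

Consider \eqref{eq:sgd} with the objective \eqref{eq:obj}. Write $g=\E g_\gamma$, $h=\E h_\gamma$, $H_\gamma=\nabla^2g_\gamma$, $H=\nabla^2g$ and $\Sigma=\E[\nabla n_\gamma\nabla n_\gamma^T]$. Now $\rho$ is the spectral radius of
\[
Y\mapsto\E[(I-\eta H_\gamma)Y(I-\eta H_\gamma)]
\]
on symmetric matrices over $\cN_\theta$, and $Z$ is its leading eigenmatrix. Where $\rho<1$, the matrix $G$ is the solution over $\cN_\theta$ of
\begin{equation}\label{eq:G}
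HG+GH-\eta\,\E[H_\gamma GH_\gamma]=\eta P^\perp\Sigma P^\perp .
\end{equation}
The gradient $\nabla\rho$ is taken along $M$.

\begin{theorem}\label{thm:sgd}
Fix $\eta>0$, and suppose the following.
\begin{enumerate}[(i)]
\item The functions $g_\gamma,n_\gamma,h_\gamma$ are smooth, with derivatives locally bounded uniformly in $\gamma$. Moreover $\E\nabla n_\gamma\equiv0$, and $\nabla g_\gamma=0$ on a smooth embedded submanifold $M$.
\item The set $K$ is compact. At each point of $\cE$, the matrices $H_\gamma$ have no almost surely invariant proper nonzero subspace in $\cN_\theta$, the matrix $(I-\eta H_\gamma)^2$ is not almost surely $I$, and $P^\perp\Sigma P^\perp\ne0$.
\item $\langle\nabla\rho,\nabla^3g[Z]\rangle>0$ on $\cE$.
\end{enumerate}
If \eqref{eq:scale} holds and $x_0\to\theta_0\in K$, then the SGD iterates, interpolated at the times $t=k\eta\eps$, converge in law on bounded intervals to the unique solution in $K$ of
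\begin{equation}\label{eq:smesgd}
dX_t=\Big(-P\nabla h-\frac\tau2P\nabla^3g[G]+\frac{\tau\eta}2D^2\pi[\Sigma]\Big)dt+\sqrt{\tau\eta}\,P\Sigma^{1/2}dW_t-P\nabla^3g[Z]\,d\ell_t
\end{equation}
with $X_0=\theta_0$. The last term vanishes if $\tau>0$.
\end{theorem}

\begin{proof}
Take $\Phi_\gamma(x)=x-\eta\nabla g_\gamma(x)$, $\xi_\gamma=-\eta\nabla n_\gamma$ and $b_\gamma=-\eta\nabla h_\gamma$. The matrix $H_\gamma$ is symmetric and vanishes on $T_\theta M$, so it preserves $\cN_\theta$. Thus Assumption~\ref{as:1} holds with $\cN^2=\{0\}$.

By irreducibility, $Z$ is positive definite on $\cN_\theta$ at the edge, as in the proof of Lem.~\ref{lem:PF}. If the symmetric matrix $B_\gamma$ had spectral radius one almost surely, then $\tr Z=\E\tr(B_\gamma^2Z)$ would force $B_\gamma^2=I$ on $\cN_\theta$. This is excluded by (ii). Since $\cC(Y)=-\frac\eta2P\nabla^3g[Y]$ and $A=\eta^2\Sigma$, Assumption~\ref{as:2} holds. Apply Thm.~\ref{thm:main}, and rescale time and $\ell$.
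\end{proof}

\begin{remark}
If $h=0$ and we let $\eta\to0$ with $\tau\eta$ fixed, the coefficients of \eqref{eq:smesgd} tend to those of the diffusion in \cite{LWA}. The edge comes from the term $\eta\E[H_\gamma GH_\gamma]$ in \eqref{eq:G}, which that limit discards.
\end{remark}

\begin{remark}
For $\tau=0$, the function $\rho(X_t)$ has bounded variation near the edge, and its differential gives no mass to $\{X_t\in\cE\}$. This determines $\ell$, and for almost every $t$,
\begin{equation}\label{eq:cf}
\dot X=-P\nabla h-\one_\cE(X)\,\frac{\langle\nabla\rho,-\nabla h\rangle_+}{\langle\nabla\rho,\nabla^3g[Z]\rangle}\,P\nabla^3g[Z].
\end{equation}
The full-batch central flow is a projected gradient flow \cite{Cohen25}, but \eqref{eq:cf} in general is not. In codimension one, for example, the push is along the gradient of $H$, whereas the constraint is $(1-\eta H)^2+\eta^2\Var H_\gamma\le1$.
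\end{remark}

\subsection{SME for momentum SGD and Nesterov's method}

Fix $\beta\in(0,1)$ and consider
\[
v_{k+1}=\beta v_k-\eta\nabla f_{\gamma_k}(w_k),\qquad x_{k+1}=x_k+(1-\beta)v_{k+1},\qquad v_0=0 .
\]
Momentum SGD (MSGD) takes $w_k=x_k$. The stochastic Nesterov method (SNAG) takes $w_k=x_k+\beta(1-\beta)v_k$. The learning rate in the usual convention is $(1-\beta)\eta$.

Let $u_k=x_k+\beta v_k$ and $\Lambda(u,v)=u-\kappa v$, with $\kappa=\beta$ for MSGD and $\kappa=\beta^2$ for SNAG. Both methods become
\begin{equation}\label{eq:mom}
\begin{pmatrix}u_{k+1}\\v_{k+1}\end{pmatrix}=\begin{pmatrix}u_k\\\beta v_k\end{pmatrix}-\eta\begin{pmatrix}I\\I\end{pmatrix}\nabla f_{\gamma_k}\big(\Lambda(u_k,v_k)\big).
\end{equation}
This has the form \eqref{eq:gen}, with the manifold $M\times\{0\}$.

\begin{theorem}\label{thm:mom}
Suppose that condition (i) of Thm.~\ref{thm:sgd} holds, and that \eqref{eq:mom} satisfies Assumption~\ref{as:2}. Let $K,G,Z$ be the objects of Sec.~\ref{sec:frame} for \eqref{eq:mom}. Then the conclusion of Thm.~\ref{thm:sgd} holds for $x_k$, with $\Lambda G\Lambda^T$ and $\Lambda Z\Lambda^T$ in place of $G$ and $Z$ in \eqref{eq:smesgd}.
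\end{theorem}

\begin{proof}
Assumption~\ref{as:1} holds with $\cN^1=\cN_\theta\times\cN_\theta$ and $\cN^2=\{0\}\times T_\theta M$. The projection is $(u,v)\mapsto(\pi(u),0)$, and the $u$-component of $\cC(Y)$ is $-\frac\eta2P\nabla^3g[\Lambda Y\Lambda^T]$. Apply Thm.~\ref{thm:main}. The difference $u_k-x_k=\beta v_k$ tends to zero uniformly in probability.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{SME analysis of overparameterized least squares}

Let $F_1,\dots,F_J$ be smooth residuals, with $J\ge2$. Let $M$ be the set where they all vanish and their gradients are linearly independent. Draw a batch $i_1,\dots,i_\bs$ uniformly with replacement, and independent uniform signs $z_1,\dots,z_\bs$. SGD with label noise and weight decay corresponds to
\[
f_\gamma(x)=\frac1{2\bs}\sum_{j=1}^\bs\big(F_{i_j}(x)+\sigma z_j\big)^2+\frac\eps2|x|^2 .
\]
Up to an additive constant, this is of the form \eqref{eq:obj}. Our hypotheses follow from conditions on the full-batch objective. Let $\lambda_1$ be the largest eigenvalue of $H$.

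\begin{proposition}\label{prop:ls}
Suppose that $K_\infty=\{\theta\in M:\lambda_1\le2/\eta\}$ is compact. Suppose that wherever $\lambda_1=2/\eta$, this eigenvalue is simple, its gradient along $M$ is nonzero, and the graph that joins $i$ and $j$ when $\langle\nabla F_i,\nabla F_j\rangle\ne0$ is connected. Then conditions (i)--(iii) of Thm.~\ref{thm:sgd} hold for every sufficiently large fixed batch size $\bs$.
\end{proposition}

\begin{proof}
Condition (i) is clear. We have $\cB=\cB_\infty+\bs^{-1}\mathcal V$, where $\cB_\infty(Y)=(\E B_\gamma)Y(\E B_\gamma)$ and $\mathcal V$ is smooth and independent of $\bs$. By Jensen's inequality, $\rho$ is at least the spectral radius of $\cB_\infty$. So $K$ is a closed subset of $K_\infty$.

As $\bs\to\infty$, points of $\cE$ accumulate only on $\{\lambda_1=2/\eta\}$. There $1$ is a simple eigenvalue of $\cB_\infty$ with eigenmatrix $ee^T$, where $e$ is the top unit eigenvector of $H$. Along convergent sequences of edge points we therefore have $\nabla\rho\to2\eta\nabla\lambda_1$ and $P\nabla^3g[Z]\to\nabla\lambda_1$. This gives (iii).

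Each matrix $\nabla F_i\nabla F_i^T$ is a possible value of $H_\gamma$. An invariant subspace must therefore contain $\nabla F_i$ or be orthogonal to it, for each $i$. Connectedness of the graph is an open condition, and it gives irreducibility. For $\bs\ge2$, one value of $I-\eta H_\gamma$ is a strict convex combination of two distinct others, so not all values are orthogonal. Finally, $\Sigma=H/\bs\ne0$ on $M$.
\end{proof}

Here $\Sigma$ is supported on the normal space, so the diffusion and curvature terms in \eqref{eq:smesgd} vanish. For $\tau>0$ the limit is $\dot X=-PX-\frac\tau2P\nabla^3g[G]$, and for $\tau=0$ it is \eqref{eq:cf}.

Since $\cB$ is self-adjoint, testing it on $ee^T$ shows that along the limit
\[
(1-\eta\lambda_1)^2+\eta^2\Var(e^TH_\gamma e)\le1 .
\]
The variance is proportional to $1/\bs$. When it is nonzero, the sharpness stays below $2/\eta$ by at least an amount of that order. Such inequalities are known as necessary conditions for linear stability \cite{WME,MM}. Thm.~\ref{thm:sgd} shows that the nonlinear iteration keeps obeying them while the forcing pushes toward sharper minimizers.

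\subsection{SME analysis of a solvable model}\label{sec:model}

We take a quadratic with a random Hessian, in the spirit of \cite[Sec.~5.1]{LTE}, and let its curvature vary along a line of minimizers. For $x=(\theta,y)\in\R^2$, set
\[
f_\gamma(x)=\tfrac12\,\omega\,\lambda(\theta)\,y^2+\sigma\langle z,x\rangle+\eps h(\theta).
\]
Here $\omega>0$ is bounded, with mean one and variance $\nu>0$, and $z$ is independent and uniform on $\{\pm1\}^2$. The functions $h$ and $\lambda>0$ are smooth, and $\lambda\to\infty$ at infinity.

We treat SGD ($\beta=0$) and MSGD together. Put
\[
m=\nu+\frac{1-\beta}{1+\beta},
\]
and suppose that $2/(\eta m)$ is a regular value of $\lambda$. Appendix~\ref{app:model} verifies Assumption~\ref{as:2} and shows that $K=\{\eta m\lambda\le2\}$. For $\tau>0$, the SME is
\begin{equation}\label{eq:model}
dX_t=-\Big(h+\frac{\tau\eta}4\log\frac{\lambda}{2-\eta m\lambda}\Big)'(X_t)\,dt+\sqrt{\tau\eta}\,dW_t .
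\end{equation}

Near an endpoint of $K$, the scale density of \eqref{eq:model} is of order $\dist(\cdot,\cE)^{-1/2}$ and the speed density is bounded, as for a Bessel process of dimension $3/2$. By Feller's test, the endpoints are reached in finite time, for every $h$. A theorem restricted to the interior of $K$ would therefore describe this model only up to a finite random time.

On each component of $K$, the invariant density of \eqref{eq:model} is proportional to
\[
e^{-2h/(\tau\eta)}\;\lambda^{-1/2}\;(2-\eta m\lambda)^{1/2}.
\]
The first two factors are the familiar Gibbs and flatness weights. The third is the effect of the finite learning rate. For SGD, the first-order SME of \cite{LTE} with frozen $\theta$ places the loss of mean-square stability at $\eta\nu\lambda=2$, whereas the edge is at $\eta(\nu+1)\lambda=2$. At fixed $\eta$, momentum reduces the deterministic part of $m$ and leaves the minibatch part $\nu$ unchanged.

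\section{Conclusion}\label{sec:concl}

Near a manifold of interpolating minimizers, stochastic gradient algorithms have a modified equation at fixed learning rate and batch size. It lives on the mean-square stable set and remains valid at the edge of that set. For $\sigma^2=O(\eps)$, the edge confines the iterates when $\sigma^2=\eps^{1+o(1)}$, and does not when the noise is smaller by a power of $\eps$.

The results have limits. We give no rate for the weak convergence, and our bound on the probability of a spike decays only logarithmically. Assumption~\ref{as:2} excludes reducible Hessians and the full-batch edge, and we have verified its self-stabilization condition only in the cases of Sec.~\ref{sec:app}. We also do not describe what eventually stops the iterates in the regime of Prop.~\ref{prop:sharp}.

\appendix

\section{The linearized dynamics at the edge}

Write $B^{(j)}=B_{\gamma_j}\cdots B_{\gamma_1}$ for a product at a frozen $\theta$, with $B^{(0)}=I$. We use the Perron--Frobenius theorem for cones \cite[Ch.~1]{BP}: a linear map that preserves the positive semidefinite cone has its spectral radius as an eigenvalue, with an eigenvector in the cone.

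\begin{lemma}\label{lem:PF}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2}(i) hold. Near $\cE$, the function $\rho$ is smooth and is an algebraically simple eigenvalue of $\cB$. There are smooth $Z,Q\succeq0$ with
\[
\cB Z=\rho Z,\qquad \cB^*Q=\rho Q,\qquad \tr Z=\langle Q,Z\rangle=1 .
\]
On $\cE$, both $Z$ and $Q$ are positive definite on $\cN^1$ and vanish on its orthogonal complement. Moreover, $I-\E B_\gamma$ is invertible on $K$.
\end{lemma}

\begin{proof}
We have $|(\E B_\gamma)^j|^2\le\E|B^{(j)}|^2=\tr\cB^j(I)$. So the spectral radius of $\E B_\gamma$ is at most $\sqrt\rho$.

Let $\theta\in\cE$. The map $\cB$ preserves the block decomposition of a matrix along $\cN^1\oplus\cN^2\oplus T_\theta M$. It acts as $\beta\E B_\gamma$ on the $(1,2)$ block, as $\beta^2$ on the $(2,2)$ block, and as zero on the blocks involving $T_\theta M$. These have spectral radius less than one. So the $(1,1)$ block has spectral radius one, and we work in that block.

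There $\cB$ and $\cB^*$ have nonzero fixed points $Z,Q\succeq0$. The range of any positive semidefinite fixed point of $\cB$ is almost surely invariant under $B_\gamma$. So is the kernel of $Q$. By irreducibility, $Z$ and $Q$ are positive definite. If $Y\ne0$ is another fixed point of $\cB$, choose $t\in\R$ so that $Z-tY$ is positive semidefinite and singular. Then $Z-tY=0$. Since $\langle Q,Z\rangle>0$, there is no Jordan block, and the eigenvalue is simple.

For nearby $\theta$, the spectral radius is continuous and is an eigenvalue. Hence it is the smooth continuation of this simple eigenvalue, and its normalized eigenmatrices are smooth and positive semidefinite.

Invertibility of $I-\E B_\gamma$ is clear if $\rho<1$. Suppose that $\theta\in\cE$ and $\E B_\gamma y=y\neq0$. Then $y\in\cN^1$ and $\E Q(B_\gamma y-y)=\E Q(B_\gamma y)-Q(y)=0$. So $B_\gamma y=y$ almost surely. Irreducibility gives $\cN^1=\R y$, and then $B_\gamma$ has spectral radius one almost surely. This contradicts the assumption.
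\end{proof}

\begin{lemma}\label{lem:jensen}
Let $p>1$ with $p\ne2$. There are $j\ge1$ and $c>0$ such that, for $\theta\in\cE$ and $y\in\cN^1_\theta$,
\[
\operatorname{sign}(p-2)\,\big(\E\,Q(B^{(j)}y)^{p/2}-Q(y)^{p/2}\big)\ge c|y|^p .
\]
\end{lemma}

\begin{proof}
Fix $\theta\in\cE$, and let $\mathcal S$ be the support of the law of $B_\gamma|_{\cN^1}$. The vectors whose orbit under all finite products from $\mathcal S$ is bounded form an invariant subspace.

Suppose that this subspace is all of $\cN^1$. The supremum of the Euclidean norm over the orbit of $y$, including $y$, then defines a norm in which every element of $\mathcal S$ has operator norm at most one. By Assumption~\ref{as:2}(i), some element of $\mathcal S$ has spectral radius less than one. Hence, for some $j$, the restriction of $B^{(j)}$ has norm at most $1/2$ with positive probability, and its expected squared norm is less than one. Submultiplicativity gives $\rho<1$, a contradiction. So every nonzero $y\in\cN^1$ has an unbounded orbit.

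The sequence $Q(B^{(j)}y)$ is a nonnegative martingale. For $y\ne0$ it is not almost surely constant, since otherwise the orbit would be bounded. By Jensen's inequality, the left side of the claim is nondecreasing in $j$ and eventually positive. It is also continuous in $(\theta,y)$. Compactness of $\{\theta\in\cE,\ y\in\cN^1_\theta,\ |y|=1\}$ gives a common $j$ and $c$.
\end{proof}

\section{Auxiliary results for the proofs of Thms.~\ref{thm:conf} and~\ref{thm:main}}

\begin{lemma}\label{lem:step}
For $x_k$ in a fixed neighborhood of $K$ and small $\eps$, with $\gamma=\gamma_k$ and all coefficients evaluated at $\theta$,
\begin{align}
\Delta\theta&=\sigma P\xi_\gamma+\eps Pb_\gamma+\cD^\gamma_\theta(\hy)+O(|\hy|^{11/4}),\label{eq:theta}\\
y_{k+1}&=B_\gamma y+\sigma P^\perp\xi_\gamma+O(\eps+|\hy|^2).\label{eq:y}
\end{align}
Here $\cD^\gamma_\theta$ is quadratic in $\hy$ with bounded coefficients. Its mean is
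\begin{equation}\label{eq:D}
\cD_\theta(\hy)=\cC(yy^T)+\sigma L_\theta y+\tfrac12\sigma^2D^2\pi[A]
\end{equation}
for a smooth matrix field $L$. In particular, $|\Delta\theta|\le C(\sigma+|y|^2)$ and $|\hy_{k+1}|\le C|\hy|$.

If $\varphi(\theta,\hy)$ is a quadratic form in $\hy$ with smooth coefficients, then
\begin{align}
\E_k\Delta\varphi&=\cL\varphi+O(|\hy|^{11/4}),\label{eq:qstep}\\
\E_k\Delta(\chi\varphi)&=\chi\big(\cL\varphi+O(|\hy|^{11/4}+a|\hy|^2)\big).\label{eq:chistep}
\end{align}
\end{lemma}

\begin{proof}
Since $\eps\le\sigma^{7/4}\le|\hy|^{7/4}$, Taylor's formula gives
\[
x_{k+1}=\theta+B_\gamma y+\sigma\xi_\gamma+\eps b_\gamma+\tfrac12D^2\Phi_\gamma[yy^T]+\sigma D\xi_\gamma\,y+O(|\hy|^{11/4}).
\]
Now expand $\pi$ at $\theta$. We have $D\pi=P$ and $PB_\gamma=0$. Also $D^2\pi$ vanishes on pairs of normal vectors, because $\pi(\theta+y)=\theta$ for small normal $y$. This proves \eqref{eq:theta}--\eqref{eq:D}.

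It follows that $\varphi(\theta_{k+1},\hy_{k+1})=\varphi(\theta,\hat B_\gamma\hy)+O(|\hy|^{11/4})$, which gives \eqref{eq:qstep}. With $t=|\hy_{k+1}|/|\hy|\in(0,C]$,
\[
\Delta(\chi\varphi)=\chi\,\Delta\varphi+\chi\,(t^{-a}-1)\,\varphi(\theta_{k+1},\hy_{k+1}).
\]
The last factor is $O(t^2|\hy|^2)$, and $t^2|t^{-a}-1|\le Ca$ on $(0,C]$. This gives \eqref{eq:chistep}.
\end{proof}

\begin{lemma}\label{lem:test}
There are a neighborhood $O$ of $K$ in $M$ and smooth functions $s:O\to\R$ and $\psi:O\to[0,1]$, with $s=0$ on $\cE$ and $c\,s_+\le\dist(\cdot,K)\le Cs_+$, such that the following hold for $\theta\in O$ and $y\in\cN_\theta$. All quadratic forms below depend smoothly on $\theta$.
\begin{enumerate}[(a)]
\item Let $u$ be smooth on $O$, with $Du=Ds$ on $\cE$. There is a quadratic form $R_\theta(y)$ such that $U=u(\theta)+R_\theta(y)$ satisfies $\E_k\Delta U\le-|y|^2+C\eps$ for small $\eps$ and $x_k$ near $K$. The neighborhood and the constant depend on $u$.
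\item There is a quadratic form $\tilde Q$ in $\hy$ with $\cL\tilde Q\ge c\,s|\hy|^2$ wherever $s>0$.
\item There is a quadratic form $Q^*(y)\ge c|y|^2$ with $\cL_0Q^*\le Cs_+|y|^2-(1-\psi)|y|^2$.
\item There is a $C^1$ function $\Psi(\theta,y)$, homogeneous of degree $5/2$ in $y$, with $\cL_0\Psi\ge c\psi|y|^{5/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi$ be a cutoff equal to one near $\cE$. Take its support so close to $\cE$ that Lem.~\ref{lem:PF} applies there, that $Q+\Pi\succeq cI$ on $\cN_\theta$, and that the strict inequalities obtained on $\cE$ in (b) and (d) below persist. The set $K\setminus\cE$ is open in $M$, so we can choose a small relatively compact $O$ with $\psi=1$ on $O\setminus K$.

Set $s=c_0\psi(\rho-1)-(1-\psi)$. By Assumption~\ref{as:2}(iii), we can choose $c_0>0$ so that $Ds[V]\le-3$ on $\cE$. We have $K=\{s\le0\}$ and $Ds\ne0$ on $\cE$. Hence $s_+$ is comparable to the distance to $K$ if $O$ is small.

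(a) At $\theta\in K$, let $E$ be the symmetric matrix with $\langle E,Y\rangle=Du[\cC(Y)]$. We solve
\[
(I-\cB^*)R=E+tI\qquad\text{for some }t\ge3 .
\]
If $\rho<1$, take $t=3$. If $\theta\in\cE$, take $t=-Ds[V]$. The right side is then orthogonal to $Z$, which spans $\ker(I-\cB)$, so a solution exists. By continuity, the same $R$ satisfies $E+(\cB^*-I)R\preceq-2I$ at nearby points. A partition of unity gives a smooth field $R_\theta$ with this property near $K$. By Lem.~\ref{lem:step},
\[
\E_k\Delta U\le-2|y|^2+C(\eps+\sigma|\hy|+|\hy|^{11/4}).
\]
For small $y$, Young's inequality and $\sigma^2\le C\eps$ give the claim.

(b) Near $\cE$, let $Q_1=Q-c_2\Pi$. By Assumption~\ref{as:2}(ii), we can take $c_2>0$ so small that $\langle Q_1,A^\perp\rangle\ge c$. By Lem.~\ref{lem:PF}, there is a smooth vector field $l$ with
\[
\langle l,(I-\E B_\gamma)y\rangle=2\,\E\langle B_\gamma y,Q_1P^\perp\xi_\gamma\rangle\quad\text{for all }y .
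\]
Let $\tilde Q=\psi\,(Q_1(y)+\sigma\langle l,y\rangle)$. Where $s>0$ we have $\psi=1$, the terms linear in $y$ cancel, and
\[
\cL\tilde Q=(\rho-1)Q(y)+c_2(1-\beta^2)|\Pi y|^2+\sigma^2\langle Q_1,A^\perp\rangle\ge c\,s|\hy|^2 .
\]

(c) The support of $1-\psi$ in $O$ is a compact subset of $\{\rho<1\}$. There let $Q^\circ=(I-\cB^*)^{-1}I\succeq I$, so that $\cL_0Q^\circ=-|y|^2$. Take $Q^*=\psi(Q+\Pi)+(1-\psi)Q^\circ$, and note that $\cL_0(Q+\Pi)\le(\rho-1)Q(y)$.

(d) Let $j$ be given by Lem.~\ref{lem:jensen} for $p=5/2$. Near $\cE$, define
\[
\Psi_0(\theta,y)=\sum_{i=0}^{j-1}\E\,Q(B^{(i)}y)^{5/4}-|\Pi y|^{5/2}.
\]
This function is $C^1$, and the sum telescopes under $\cL_0$:
\[
\cL_0\Psi_0=\E\,Q(B^{(j)}y)^{5/4}-Q(y)^{5/4}+(1-\beta^{5/2})|\Pi y|^{5/2}.
\]
On $\cE$, the first two terms depend only on the $\cN^1$ component of $y$. So $\cL_0\Psi_0\ge c|y|^{5/2}$ on $\cE$, and by continuity near $\cE$. Take $\Psi=\psi\Psi_0$.
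\end{proof}

\section{Uniqueness for the modified equation}

\begin{proposition}\label{prop:uniq}
Pathwise uniqueness holds for \eqref{eq:sme}. If $\tau>0$, every solution has $\ell\equiv0$.
\end{proposition}

\begin{proof}
The square root of a $C^2$ positive semidefinite matrix field is locally Lipschitz \cite[Sec.~5.2]{SV}. So the coefficients are locally Lipschitz away from $\cE$. Near $\cE$, simplicity of the eigenvalue $\rho$ gives
\begin{equation}\label{eq:pole}
G=\frac{q}{1-\rho}\,Z+G_0,\qquad q=\langle Q,A^\perp\rangle>0,
\end{equation}
with $G_0$ smooth across $\cE$. Thus the singular drift and the reflection both act along $V$.

The field $V$ is tangent to $M$ and transverse to the compact hypersurface $\cE$. For $\theta$ near $\cE$, let $w(\theta)\in\cE$ be the nearby point reached by following the flow of $V$. Put
\[
\upsilon=-D\rho[V]>0,\qquad \zeta=\frac{1-\rho}{\sqrt{q\upsilon}} .
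\]
The pair $(\zeta,w)$ is a smooth bi-Lipschitz system of coordinates near $\cE$, in which $K=\{\zeta\ge0\}$. We have $Dw[V]=0$ and
\[
\frac{q}{1-\rho}\,D\zeta[V]=\frac1\zeta+q\,D\big((q\upsilon)^{-1/2}\big)[V].
\]
By It\^o's formula, while a solution is near $\cE$ it satisfies
\[
dw=b_1\,dt+a_1\,dW,\qquad d\zeta=\frac\tau\zeta\,dt+\sqrt{\upsilon/q}\;d\ell+b_2\,dt+a_2\,dW,
\]
where $a_i,b_i$ are Lipschitz functions of $X$.

Consider two solutions with the same $W$ and the same initial point. If $\tau>0$, then $(\zeta-\zeta')(1/\zeta-1/\zeta')\le0$ for almost every $t$. Also $(\zeta-\zeta')\,d\ell\le0$ and $(\zeta'-\zeta)\,d\ell'\le0$. Hence $\mathcal R=|\zeta-\zeta'|^2+|w-w'|^2$ satisfies
\[
d\mathcal R\le C\mathcal R\,dt+d(\text{martingale}).
\]
By Gronwall's lemma, two solutions that agree at a stopping time near $\cE$ continue to agree until they leave the coordinate neighborhood. The same is true locally in $K\setminus\cE$. Applying this at the first time of disagreement shows that $X=X'$. Since $V\ne0$ on $\cE$, also $\ell=\ell'$.

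Now let $\tau>0$, and consider the nonnegative semimartingale $Y=-s(X)$. It spends zero time at $0$, so $\int\one_{\{Y=0\}}dY=\int(-Ds[V])\,d\ell$. By Tanaka's formula and the occupation formula \cite[Ch.~VI]{RY},
\[
\int_0^T\one_{\{Y=0\}}dY=\lim_{\delta\downarrow0}\frac1{2\delta}\int_0^T\one_{\{0\le Y<\delta\}}\,d\langle Y\rangle
\le C\lim_{\delta\downarrow0}\int_0^T\one_{\{0<Y<\delta\}}\frac{dt}{Y_t}.
\]
By \eqref{eq:pole} and Def.~\ref{def:sol}, $1/Y_t$ is integrable, so the last limit is zero. Thus $\ell_T=0$.
\end{proof}

\section{Proof of Prop.~\ref{prop:sharp}}\label{app:sharp}

Let $\bar\sigma=\sigma+\eps$, and choose $p\in(1,2)$ with $p(1+c)>2$. Then $\bar\sigma^p/\eps\to0$.

At each $\theta\in K$ there is $j$ with $\E|B^{(j)}y|^p\le\frac14|y|^p$ for all $y$. If $\rho<1$, this follows from Jensen's inequality. On $\cE$, it follows by iterating Lem.~\ref{lem:jensen} on $\cN^1$, and from $\beta<1$ on $\cN^2$. The function $y\mapsto\sum_{i<j}\E|B^{(i)}y|^p$ therefore has $\cL_0$ at most $-\frac34|y|^p$ at that point, and at most $-\frac12|y|^p$ nearby.

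A partition of unity now gives a $C^1$ function $\Xi(\theta,y)\ge|y|^p$, homogeneous of degree $p$ in $y$, with $\cL_0\Xi\le-\frac12|y|^p$ near the closure of a relatively compact neighborhood $O'$ of $K$.

The Taylor expansion in the proof of Lem.~\ref{lem:step} gives, without using \eqref{eq:scale},
\[
y_{k+1}=B_\gamma y+O(\bar\sigma+|y|^2),\qquad
\Delta\theta=\sigma P\xi_\gamma+\eps Pb_\gamma+O(|y|^2+\bar\sigma^2).
\]
By Young's inequality, $\E_k\Delta\Xi\le-\frac14|y|^p+C\bar\sigma^p$ as long as $\theta\in O'$ and $|y|\le r_1$, for a small constant $r_1$. Let $S$ be the exit time from this region, capped at $N$. Then
\[
\E|y_S|^p+\tfrac14\,\E\sum_{k<S}|y_k|^p\le C(|y_0|^p+\bar\sigma^p/\eps)\to0 .
\]
So $\max_{k\le S}|y_k|$ and $\sum_{k<S}|y_k|^2$ tend to zero in probability. The martingale with increments $\sigma P\xi_\gamma+\eps P(b_\gamma-b)$ has variance $O(\bar\sigma^2/\eps)\to0$. Gronwall's lemma gives $\max_{k\le S}|x_k-Y_{k\eps}|\to0$ in probability. Since $Y$ stays in a compact subset of $O'$, we have $\PP(S=N)\to1$. \qed

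\section{Computations for Sec.~\ref{sec:model}}\label{app:model}

For SGD, $B_\gamma=1-\eta\omega\lambda$ on the one-dimensional normal space. Hence
\[
\rho=1-\eta\lambda(2-\eta m\lambda),\qquad G=\frac{\eta}{\lambda(2-\eta m\lambda)} .
\]
On the edge, $\langle\nabla\rho,\nabla^3g[Z]\rangle=2\eta\lambda'^2>0$. Since $\omega$ is positive and not constant, $B_\gamma^2$ is not almost surely one. So Thm.~\ref{thm:sgd} applies, and the drift $-h'-\frac\tau2\lambda'G$ is that of \eqref{eq:model}.

For MSGD, on $\cN^1=\R^2$ we have $B_\gamma=\diag(1,\beta)-\eta\omega\lambda\,(1,1)^T(1,-\beta)$. A line that is invariant for two values of $\omega$ is invariant under both summands. It must then be spanned by $(1,1)$ or $(\beta,1)$, and neither is an eigenvector of $\diag(1,\beta)$. This gives irreducibility. The determinant is $\beta$, so the spectral radius equals one only when $\eta\omega\lambda=2(1+\beta)/(1-\beta)$. Thus Assumption~\ref{as:2}(i) holds, and (ii) is clear.

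At frozen $\theta$ and with unit additive noise, the normal coordinate of $x_k$ satisfies
\[
y_{k+1}=\big(1+\beta-(1-\beta)\eta\lambda\big)y_k-\beta y_{k-1}+(1-\beta)e_k ,
\]
where the $e_k$ are martingale differences with variance $\eta^2(\nu\lambda^2\E y_k^2+1)$. By the variance formula for a second-order autoregression, the squared responses to a unit impulse in $e$ sum to
\[
\mathcal I=\Big[\eta\lambda\Big(2-\eta\lambda\,\frac{1-\beta}{1+\beta}\Big)\Big]^{-1}
\]
if the bracket is positive, and to $\infty$ otherwise. So $\E y_k^2$ solves a renewal equation whose kernel has mass $\eta^2\nu\lambda^2\mathcal I$. Consequently $\rho-1$ has the sign of $\eta^2\nu\lambda^2\mathcal I-1$, which is the sign of $\eta m\lambda-2$. In the stable case the stationary variance is
\[
\frac{\eta^2\mathcal I}{1-\eta^2\nu\lambda^2\mathcal I}=\frac\eta{\lambda(2-\eta m\lambda)} .
\]
This is the only entry of $\Lambda G\Lambda^T$ that enters the drift. It has a simple pole at the edge, so \eqref{eq:pole} shows that $d\rho/d\lambda>0$ there. Since $V$ is a negative multiple of $\lambda'$, Assumption~\ref{as:2}(iii) holds, and Thm.~\ref{thm:mom} gives \eqref{eq:model}.

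\end{document}
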